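\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\operatorname{\mathbb E}}
\renewcommand{\Pr}{\operatorname{\mathbb P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\iprod}[1]{\langle#1\rangle}
\newcommand{\eps}{\bm\varepsilon}
\newcommand{\cT}{\mathcal T}

\title{On the amount of spreadness needed for oblivious regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

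\begin{document}
\maketitle

\begin{abstract}
We study linear regression $\bm y=X\beta^*+\bm\eta$ with a fixed design $X\in\R^{n\times d}$ and independent symmetric noise entries, each of which is small with probability only $\alpha$. Consistent estimation is known to be possible if the column span of $X$ is $Cd/\alpha^2$-spread. Chen and d'Orsi showed that it can be impossible at spreadness of order $\max\{d/\alpha,(\log d)/\alpha^2\}$ and asked what happens in between.

We show that it can be impossible at spreadness $d^{1-o(1)}/\alpha^2$. Precisely, we construct $d\,e^{-O(\sqrt{\log d})}/\alpha^2$-spread designs on which every estimator makes an arbitrarily large error with probability at least $1-e^{-d}$. The construction uses divisibility properties of the Walsh--Hadamard transform.

If spreadness is measured in $\ell_p$ for a fixed $1\le p<2$, or in $\ell_2$ with a loss of $\sqrt{\log d}$ in the retained norm, we prove that the threshold is exactly $\Theta(d/\alpha^2)$. The matching upper bound comes from an estimator whose clipped squared prediction error is $O(d/\alpha^2)$ for every design.
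\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A subspace is well-spread if none of its vectors can be made much shorter by deleting a few coordinates.

\begin{definition}[Spreadness]\label{def:spread}
A subspace $V\subseteq\R^n$ is \emph{$(m,\delta)$-spread} if $\norm{v_S}_2\le\delta\norm v_2$ whenever $v\in V$ and $S\subseteq[n]$ has at most $m$ elements. It is \emph{$m$-spread} if this holds with a constant $\delta<1$. More generally, for $p\ge1$ we put
\[
\rho_p(V,m):=\min_{v\in V\setminus\{0\}}\ \min_{|S|\le m}\ \frac{\norm{v_{[n]\setminus S}}_p}{\norm v_p},
\]
so that $(m,\delta)$-spreadness means $\rho_2(V,m)^2\ge1-\delta^2$. For a matrix, these notions refer to its column span.
\end{definition}

Such subspaces arise as Euclidean sections of the $\ell_1$ ball and as error-correcting codes over the reals \cite{Kas77,GLR10,GMM22}. This paper concerns their role in robust regression.

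\paragraph{Oblivious regression.}
In the following model almost all observations may be outliers, and the noise need not have any moments.

\begin{problem}[Oblivious linear regression]\label{prob:main}
A design $X\in\R^{n\times d}$ with rows $X_1,\dots,X_n$ is known. Estimate $\beta^*\in\R^d$ from $\bm y=X\beta^*+\bm\eta$, where the entries of $\bm\eta$ are independent and symmetric and satisfy $\Pr(|\bm\eta_i|\le1)\ge\alpha$.
\end{problem}

D'Orsi, Novikov and Steurer \cite[Theorem 1.2]{dNS21} proved that if $X$ is $(Cd/\alpha^2,0.9)$-spread for a large constant $C$, then the Huber loss estimator satisfies $\frac1n\norm{X(\hat\beta-\beta^*)}_2^2=O(d/(\alpha^2n))$ with probability at least $1-2^{-d}$. See \cite{dLN+21} for an extension to sparse regression. In the other direction, Chen and d'Orsi \cite[Theorem 1.3]{Cd22} constructed designs of spreadness
\begin{equation}\label{eq:old}
\Omega\Bigl(\max\Bigl\{\frac d\alpha,\ \frac{\log d}{\alpha^2}\Bigr\}\Bigr)
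\end{equation}
on which no estimator has bounded error. They left the range between \eqref{eq:old} and $d/\alpha^2$ open, and to our knowledge neither bound has been improved since.

The two bounds differ by a factor $\min\{1/\alpha,\,d/\log d\}$, and one might expect the smaller one to be correct. For Gaussian designs and noiseless inliers, $O(d/\alpha)$ observations suffice information-theoretically, and there is evidence that the dependence on $1/\alpha^2$ is a computational barrier \cite{DGK+25}. This suggests the following question.
\begin{quote}
\emph{Can an estimator with unlimited running time succeed under a substantially weaker spreadness assumption than the Huber loss estimator?}
\end{quote}
We show that it cannot.

\subsection{Results}\label{sec:results}

\paragraph{A nearly tight lower bound.}
Our main result replaces \eqref{eq:old} by $d^{1-o(1)}/\alpha^2$.

\begin{theorem}\label{thm:main}
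For every $\delta\in(0,1)$ there is a constant $C=C(\delta)$ with the following property. Let $d\ge C$, $\Phi=\exp(C\sqrt{\log d})$, $0<\alpha\le1/\Phi$ and $n\ge d/\alpha^2$. Then there is a matrix $X\in\R^{n\times d}$ with $X^\top X=n\cdot\Id$ such that:
\begin{enumerate}
\item $X$ is $\bigl(\frac{d}{\Phi\alpha^2},\delta\bigr)$-spread;
\item for every $\gamma>0$ there are a distribution $\mathcal D_\beta$ on $\R^d$ and a symmetric distribution $\mathcal D_\eta$ on $\R$ with $\mathcal D_\eta([-1,1])=\alpha$ for which every estimator $\hat\beta:\R^n\to\R^d$ satisfies
\[
\Pr\bigl(\norm{\hat\beta(X\bm\beta^*+\bm\eta)-\bm\beta^*}_2^2>\gamma\bigr)\ \ge\ 1-e^{-d},
\]
where $\bm\beta^*\sim\mathcal D_\beta$ and $\bm\eta_1,\dots,\bm\eta_n\sim\mathcal D_\eta$ are independent.
\end{enumerate}
\end{theorem}

We call a matrix \emph{$\alpha$-hard} if it satisfies $X^\top X=n\cdot\Id$ and the second item. The estimator may depend on $X$, $\gamma$ and both distributions. Hardness implies the conclusion $\E\norm{\hat\beta-\bm\beta^*}_2^2\ge\gamma$ of \cite{Cd22}, by applying it with $2\gamma$.\footnote{We work with probabilities because, whatever the design, all observations may be corrupted with probability $(1-\alpha)^n$, and this rare event can dominate the expected error.}

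The condition $\alpha\le1/\Phi$ describes exactly the range in which $d/(\Phi\alpha^2)\ge d/\alpha$. For fixed $\kappa>0$ and large $d$ it covers all $\alpha\le d^{-\kappa}$. Together with the $\Omega(d/\alpha)$ bound of \cite{Cd22} for larger $\alpha$, Theorem~\ref{thm:main} shows that the spreadness assumed in \cite{dNS21} is optimal up to a factor $e^{O(\sqrt{\log d})}$. For example, at $\alpha=1/d$ the lower bound rises from $d^2\log d$ to $d^{3-o(1)}$, while $O(d^3)$ suffices.

\paragraph{Sharp thresholds.}
The factor $\Phi$ disappears if the notion of spreadness is relaxed slightly.

\begin{theorem}\label{thm:sharp}
For every $p\in[1,2)$ there is a constant $c=c(p)>0$ with the following property. For all $d\ge1/c$, $0<\alpha\le c$ and $n\ge d/\alpha^2$ there is an $\alpha$-hard matrix $X\in\R^{n\times d}$ with
\[
\rho_p\Bigl(X,\frac{cd}{\alpha^2}\Bigr)\ge c
\qquad\text{and}\qquad
\rho_2\Bigl(X,\frac{cd}{\alpha^2}\Bigr)\ge\frac{c}{\sqrt{\log d}}.
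\]
\end{theorem}

The guarantee of \cite{dNS21} quoted above does not cover these relaxed notions. To match Theorem~\ref{thm:sharp} we prove an upper bound that assumes nothing about the design.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that for every $X\in\R^{n\times d}$ and $\alpha\in(0,1]$ some estimator $\hat\beta$, depending only on $X$ and $\alpha$, has the following guarantee. For every $\beta^*$ and every noise distribution allowed in Problem~\ref{prob:main}, with probability at least $1-e^{-d}$,
\[
\sum_{i=1}^n\min\bigl\{1,\ \iprod{X_i,\hat\beta(\bm y)-\beta^*}^2\bigr\}\ \le\ \frac{Cd}{\alpha^2}.
\]
\end{theorem}

\begin{corollary}\label{cor:upper}
In the setting of Theorem~\ref{thm:upper}, let $p\in[1,2]$ and suppose that $\rho:=\rho_p(X,Cd/\alpha^2)>0$. Then with probability at least $1-e^{-d}$,
\[
n^{-1/p}\norm{X(\hat\beta(\bm y)-\beta^*)}_p\ \le\ \frac1\rho\sqrt{\frac{Cd}{\alpha^2n}}.
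\]
\end{corollary}

The constant $C$ does not depend on $\rho$, and this gives a sharp threshold. Take either $p<2$ and $\rho$ a small constant, or $p=2$ and $\rho=c/\sqrt{\log d}$, and consider all designs with $\rho_p(X,m)\ge\rho$. If $m\le cd/\alpha^2$, this class contains a hard design for every $n\ge d/\alpha^2$. If $m\ge Cd/\alpha^2$, the normalized $\ell_p$ prediction error tends to zero as $n\to\infty$, uniformly over the class, with probability at least $1-e^{-d}$.

Two questions remain open. For $p=2$ and constant $\delta$ we do not know whether the factor $\Phi$ in Theorem~\ref{thm:main} can be removed. We also do not know whether the guarantee of Theorem~\ref{thm:upper} can be achieved in polynomial time.

\subsection{Organization}

Section~\ref{sec:techniques} explains the ideas and their origins, and Section~\ref{sec:background} fixes notation and states the results on random matrices that we use. Theorems~\ref{thm:main} and~\ref{thm:sharp} are proved in Section~\ref{sec:lower}. Theorem~\ref{thm:upper} and Corollary~\ref{cor:upper} are proved in Section~\ref{sec:upper}. Appendix~\ref{app:conc} lists three standard probabilistic inequalities.

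\section{Techniques}\label{sec:techniques}

\subsection{Statistical lower bounds from integer points}

We take three devices from \cite{Cd22}: noise supported on a lattice that can be rescaled at will, repetition of rows, and padding with zero rows. If the noise is spread smoothly over about $1/\alpha$ consecutive integers, then shifting it by an integer vector $u$ reveals only $O(\alpha^2\norm u_2^2)$ nats. We use a discrete Gaussian, as \cite{DGK+25} do for statistical query lower bounds, because it makes this computation exact.

Suppose that a $d$-dimensional $r$-spread subspace contains $e^{3d}$ integer vectors of squared norm at most $\Lambda d$. We can then repeat each coordinate about $1/(\Lambda\alpha^2)$ times before these vectors become distinguishable. This gives a hard design of spreadness about $r/(\Lambda\alpha^2)$, so we want $r$ close to $d$ and $\Lambda$ close to $1$. The two requirements compete. The obvious integer vectors in the span of a dense random sign matrix have entries of order $\sqrt d$, which gives $\Lambda\gtrsim d$. The whole space $\R^d$ has $\Lambda=O(1)$ but is not spread at all.

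\paragraph{Dense rotations that keep many vectors integral.}
Let $H$ be the orthogonal Walsh--Hadamard matrix of order $D=2^k$, with $k$ even. Its entries have denominator $\sqrt D$, so one might expect $Hx$ to be integral for only a $D^{-\Omega(D)}$ fraction of the integer vectors $x$. The true fraction is at least $2^{-D\sqrt k/4}$. The reason is that the invariant factors of $\sqrt DH$ are the numbers $2^{|T|}$ for $T\subseteq[k]$, a known fact (see e.g.\ \cite[Lemma 2.8]{LL21}), and $|T|$ is typically within $O(\sqrt k)$ of $k/2$. The same binomial concentration underlies the non-rigidity of $H$ \cite{AW17}.

As in Kashin's decomposition \cite{Kas77}, we obtain a spread subspace by stacking a constant number of orthogonal matrices. Ours are copies of $H$ with random column signs. The signs do not change the count above, and an inequality of Rudelson and Vershynin \cite{RV06} gives $r\gtrsim d/\log^4d$. The pigeonhole principle then gives $\Lambda=e^{O(\sqrt{\log d})}$.

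\paragraph{Sparse equations and a few dense ones.}
For Theorem~\ref{thm:sharp} we define the subspace by integer equations and count small solutions as in Siegel's lemma. A sparse equation costs a constant factor in the count, and a dense one costs a factor $O(d)$. So we can afford $O(d)$ sparse equations and $O(d/\log d)$ dense ones. The sparse equations give $\ell_p$-spreadness by a result of Guruswami, Manohar and Mosheiff \cite{GMM22}, and the dense ones convert it into an $\ell_2$ bound.

\subsection{Estimation without spreadness}

The Huber loss estimator makes the clipped residuals orthogonal to the column span. Without spreadness, a few large coordinates can dominate these inner products. We therefore clip the test vectors as well, in the spirit of regression depth \cite{RH99}.

The main step is to bound the Rademacher complexity of the clipped vectors of squared norm at most $M$ by $O(\sqrt{dM})$, with no logarithmic factor. We sample the rows at rate $d/M$. With probability $e^{-O(d)}$ the sample misses all large coordinates of a given vector. As in Karger's method for counting cuts \cite{Kar93}, this lets us treat one sample at a time at the price of a factor $e^{O(d)}$. For a typical sample only $O(M)$ rows have large leverage relative to it, by an argument of Cohen et al.\ \cite{CLM+15}. We handle those rows by VC dimension and the others by Euclidean geometry.

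\section{Background}\label{sec:background}

\subsection{Basic notation}

Random variables are bold, and $\eps$ always denotes a vector of independent uniform signs. For a vector $v$ and an index set $S$, the restriction of $v$ to $S$ is $v_S$ and the complement of $S$ is $\bar S$. For a matrix $A$, the spectral norm is $\norm A$ and the principal submatrix on $T$ is $A_{T,T}$. Logarithms are natural.

\subsection{Two facts about spreadness}

\begin{proposition}\label{prop:spread}
Let $W\subseteq\R^N$ be a nonzero subspace and let $r\in[N]$.
\begin{enumerate}
\item Let $\widetilde W$ be obtained from $W$ by repeating each coordinate $R$ times and appending any number of zero coordinates. Then $\rho_p(\widetilde W,Rr)=\rho_p(W,r)$ for all $p\ge1$.
\item If $1\le q\le p$, then $\rho_q(W,r)^q\ge\rho_p(W,r)^p$.
\end{enumerate}
\end{proposition}

\begin{proof}
For a given vector, the worst set $S$ consists of the entries of largest magnitude. The $Rr$ largest entries of a repeated vector are the copies of the $r$ largest entries of the original, which proves the first item.

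For the second, fix $v\ne0$ and let $S$ index its $r$ largest entries. If $v_{\bar S}=0$, then both sides vanish. Otherwise scale $v$ so that the smallest magnitude in $S$ is $1$. Then $\norm{v_S}_q^q\le\norm{v_S}_p^p$ and $\norm{v_{\bar S}}_q^q\ge\norm{v_{\bar S}}_p^p$. Hence $\norm{v_{\bar S}}_q^q/\norm v_q^q\ge\norm{v_{\bar S}}_p^p/\norm v_p^p$.
\end{proof}

\subsection{Random matrices}

We use three published results, each stated in the special case that we need.

\begin{theorem}[{\cite[Lemma 3.5]{RV06}}]\label{thm:RV}
There is an absolute constant $C_0\ge1$ such that for all $h_1,\dots,h_D\in\{\pm1\}^D$ and $2\le r\le D$,
\[
\E\max_{|T|\le r}\Bigl\|\sum_{a=1}^D\eps_a(h_ah_a^\top)_{T,T}\Bigr\|
\ \le\ C_0\sqrt r\,\log^2D\cdot\max_{|T|\le r}\Bigl\|\sum_{a=1}^D(h_ah_a^\top)_{T,T}\Bigr\|^{1/2}.
\]
\end{theorem}

\begin{theorem}[{\cite[Corollary 5]{GMM22}}]\label{thm:GMM}
For every $p\in[1,2)$ there are an integer $\Delta$ and a constant $c_0>0$ such that, for all sufficiently large even $N$, some matrix $A\in\{0,\pm1\}^{(N/2)\times N}$ with $\Delta$ nonzero entries in each row satisfies $\rho_p(\ker A,c_0N)\ge c_0$.
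\end{theorem}

\begin{theorem}[{$M^*$ bound, \cite[Theorem 9.4.2]{Ver18}}]\label{thm:Mstar}
There is an absolute constant $C_1$ such that the following holds. Let $\bm B$ be an $\ell\times N$ matrix of independent uniform signs, let $\bm g\sim N(0,\Id_N)$, and let $Q\subseteq\R^N$ be bounded. Then the Euclidean diameter of $Q\cap\ker\bm B$ has expectation at most $C_1\ell^{-1/2}\,\E\sup_{x\in Q}\iprod{\bm g,x}$.
\end{theorem}

\section{Information-theoretic lower bounds}\label{sec:lower}

Both lower bounds come from spread subspaces with many short integer vectors.

\begin{definition}[Rich subspace]
A $d$-dimensional subspace $W\subseteq\R^N$ is \emph{$\Lambda$-rich} if $N\le\Lambda d$ and $W$ contains at least $e^{3d}$ vectors $u\in\Z^N$ with $\norm u_2^2\le\Lambda d$.
\end{definition}

Note that $\Lambda\ge1$, since $N\ge d$. The first lemma turns a rich subspace into a hard design, and the next two construct rich subspaces. They are proved in Sections~\ref{sec:reduction}, \ref{sec:hadamard} and~\ref{sec:sparse}.

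\begin{lemma}\label{lem:reduction}
Let $W\subseteq\R^N$ be $d$-dimensional and $\Lambda$-rich, let $0<\alpha\le(26\Lambda)^{-1/2}$, and let $n\ge d/\alpha^2$. There is an $\alpha$-hard matrix $X\in\R^{n\times d}$ such that for all $p\ge1$ and $r\in[N]$,
\[
\rho_p\Bigl(X,\frac{r}{52\Lambda\alpha^2}\Bigr)\ge\rho_p(W,r).
\]
\end{lemma}

\begin{lemma}\label{lem:hadamard}
For every $\delta\in(0,1)$ there is a constant $C'$ such that for all $d\ge C'$ some $d$-dimensional subspace is $\Lambda$-rich and $(r,\delta)$-spread, where $r$ is an integer and
\[
\Lambda\le\exp\bigl(C'\sqrt{\log d}\bigr),\qquad r\ge\frac{d}{C'\log^4d}.
\]
\end{lemma}

\begin{lemma}\label{lem:sparse}
For every $p\in[1,2)$ there are constants $\Lambda$ and $c'>0$ such that for all $d\ge1/c'$ some $d$-dimensional $\Lambda$-rich subspace $W$ and some integer $r\ge c'd$ satisfy
\[
\rho_p(W,r)\ge c',\qquad\rho_2(W,r)\ge\frac{c'}{\sqrt{\log d}}.
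\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the subspace of Lemma~\ref{lem:hadamard}. Choose $C\ge\max\{C',3\}$ so large that $\Phi=\exp(C\sqrt{\log d})$ is at least $52\Lambda\max\{1,C'\log^4d\}$ for all $d\ge C$. Then $\alpha\le1/\Phi$ implies $\alpha\le(26\Lambda)^{-1/2}$, and $r/(52\Lambda\alpha^2)\ge d/(\Phi\alpha^2)$. Apply Lemma~\ref{lem:reduction} with $p=2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Apply Lemma~\ref{lem:reduction} to the subspace of Lemma~\ref{lem:sparse}, and take $c=\min\{c',1\}/(52\Lambda)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reduction}}\label{sec:reduction}

\paragraph{Design matrix.}
Let $R=\lfloor1/(26\Lambda\alpha^2)\rfloor$. By assumption $R\ge1$, and hence $R\ge1/(52\Lambda\alpha^2)$. Also $RN\le d/(26\alpha^2)\le n$. For $u\in W$ let $\tilde u\in\R^n$ consist of $R$ copies of $u$ followed by zeros. Let the columns of $X$ be an orthogonal basis of $\{\tilde u:u\in W\}$, each of norm $\sqrt n$. Then $X^\top X=n\cdot\Id$, and Proposition~\ref{prop:spread} gives the claimed bound on $\rho_p$.

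\paragraph{Noise distribution.}
The function $\theta(s)=\sum_{j\in\Z}e^{-j^2/(2s^2)}$ increases continuously from $1$ to $\infty$ on $(0,\infty)$. Choose $s$ with $\theta(s)=1/\alpha$ and put
\[
\mu(j)=\alpha\, e^{-j^2/(2s^2)},\qquad j\in\Z.
\]
This is a symmetric probability distribution with $\mu(0)=\alpha$. Comparison with an integral gives $\theta(s)\le1+s\sqrt{2\pi}$. As $\alpha\le1/2$, it follows that $s\sqrt{2\pi}\ge1/(2\alpha)$, and so $s^{-2}\le8\pi\alpha^2\le26\alpha^2$. For an integer $a$, the identity $2(j-a)^2-j^2=(j-2a)^2-2a^2$ gives
\begin{equation}\label{eq:chi}
\sum_{j\in\Z}\frac{\mu(j-a)^2}{\mu(j)}=e^{a^2/s^2}\sum_{j\in\Z}\mu(j-2a)\le e^{26\alpha^2a^2}.
\end{equation}
Given $\gamma>0$, fix $\sigma>\max\{1,2\sqrt{\gamma n}\}$ and let $\mathcal D_\eta$ be the law of $\sigma\bm z$ for $\bm z\sim\mu$. Since $\sigma>1$, we have $\mathcal D_\eta([-1,1])=\alpha$.

\paragraph{Hard-to-distinguish parameter vectors.}
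Let $U=\{u\in W\cap\Z^N:\norm u_2^2\le\Lambda d\}$, so that $|U|\ge e^{3d}$. For $u\in U$ define $\beta_u$ by $X\beta_u=\sigma\tilde u$, and let $\mathcal D_\beta$ be uniform on these vectors. For distinct $u,u'\in U$,
\begin{equation}\label{eq:sep}
\norm{\beta_u-\beta_{u'}}_2^2=\frac{\sigma^2}{n}\norm{\tilde u-\tilde u'}_2^2\ge\frac{\sigma^2}n>4\gamma.
\end{equation}

\paragraph{Putting things together.}
It remains to show that $X$ is $\alpha$-hard.

\begin{proof}
Let $P_u$ be the law of $X\beta_u+\bm\eta$, which is supported on $\sigma\Z^n$. By independence and \eqref{eq:chi},
\[
\sum_{y\in\sigma\Z^n}\frac{P_u(y)^2}{P_0(y)}\le\exp\bigl(26\alpha^2R\norm u_2^2\bigr)\le e^d.
\]
By Cauchy--Schwarz, $P_u(A)\le e^{d/2}P_0(A)^{1/2}$ for every set $A\subseteq\sigma\Z^n$. Given an estimator, let $A_u=\{y\in\sigma\Z^n:\norm{\hat\beta(y)-\beta_u}_2^2\le\gamma\}$. These sets are disjoint by \eqref{eq:sep}. A second application of Cauchy--Schwarz bounds the probability of squared error at most $\gamma$ by
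\[
\frac1{|U|}\sum_{u\in U}P_u(A_u)\le\frac{e^{d/2}}{|U|}\sum_{u\in U}P_0(A_u)^{1/2}\le\frac{e^{d/2}}{|U|^{1/2}}\le e^{-d}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hadamard}}\label{sec:hadamard}

Let $D=2^k$ be the power of $4$ with $d\le D<4d$; in particular $k$ is even. Index the coordinates of $\R^D$ by $\{0,1\}^k$ and let
\[
H_{a,b}=2^{-k/2}(-1)^{\iprod{a,b}}.
\]
The matrix $H$ is symmetric and orthogonal. Set
\[
K=\lceil2/\delta^2\rceil,\qquad r=\Bigl\lfloor\frac{D}{C_0^2K^4\log^4D}\Bigr\rfloor,
\]
and assume that $d$ is large enough, in terms of $\delta$, that $2\le r\le D$.

\paragraph{The subspace.}
For diagonal sign matrices $\Sigma_1,\dots,\Sigma_K$ consider
\[
Y=\begin{bmatrix}H\Sigma_1\\ \vdots\\ H\Sigma_K\end{bmatrix}\in\R^{KD\times D},
\qquad\text{so that}\qquad\norm{Yx}_2^2=K\norm x_2^2.
\]

\begin{lemma}\label{lem:signs}
The signs can be chosen so that $Y$ is $(r,\delta)$-spread.
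\end{lemma}

\begin{proof}
Choose all signs independently and uniformly. For $i\ne j$ let
\[
\bm\kappa_{ij}=\max_{|T|\le r}\norm{(H\bm\Sigma_i\bm\Sigma_jH)_{T,T}}.
\]
Let $h_a\in\{\pm1\}^D$ be the columns of $\sqrt DH$, so that $\sum_ah_ah_a^\top=D\cdot\Id$. The diagonal of $\bm\Sigma_i\bm\Sigma_j$ is a uniform sign vector. Thus $H\bm\Sigma_i\bm\Sigma_jH$ is distributed as $D^{-1}\sum_a\eps_ah_ah_a^\top$, and Theorem~\ref{thm:RV} gives
\[
\E\bm\kappa_{ij}\le C_0\sqrt{r/D}\,\log^2D\le K^{-2}.
\]
We may therefore fix signs with $\sum_{i\ne j}\kappa_{ij}\le1$.

The rows of $Y$ are indexed by $[K]\times\{0,1\}^k$. Any set $S$ of at most $r$ rows is contained in $[K]\times T$ for some $T$ with $|T|\le r$. The Gram matrix of the rows in $[K]\times T$ has blocks $(H\Sigma_i\Sigma_jH)_{T,T}$, and its diagonal blocks are identity matrices. By the triangle inequality its norm is at most $1+\sum_{i\ne j}\kappa_{ij}\le2$. Hence, for all $x\in\R^D$,
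\[
\norm{(Yx)_S}_2^2\le2\norm x_2^2=\frac2K\norm{Yx}_2^2\le\delta^2\norm{Yx}_2^2.\qedhere
\]
\end{proof}

Fix such signs, identify $\R^d$ with a coordinate subspace of $\R^D$, and let $W=\{Yx:x\in\R^d\}$. This is a $d$-dimensional $(r,\delta)$-spread subspace of $\R^{KD}$.

\paragraph{Integer points.}
The next lemma says that the fractional parts of $Hx$ take few values.

\begin{lemma}\label{lem:residues}
As $x$ ranges over $\Z^D$, the vector $Hx$ takes at most $2^{D\sqrt k/4}$ values modulo $\Z^D$.
\end{lemma}

\begin{proof}
For $T\subseteq[k]$ and $a\in\{0,1\}^k$ write $a^T=\prod_{i\in T}a_i$. Expanding $(-1)^{\iprod{a,b}}=\prod_{i}(1-2a_ib_i)$ gives
\[
(Hx)_a=\sum_{T\subseteq[k]}(-1)^{|T|}\,2^{|T|-k/2}\,a^T\,m_T(x),
\qquad m_T(x):=\sum_{b}b^Tx_b\in\Z.
\]
The terms with $|T|\ge k/2$ are integers. So $Hx$ modulo $\Z^D$ is determined by the residues of $m_T(x)$ modulo $2^{k/2-|T|}$ for $|T|<k/2$. Let $\bm t\sim\mathrm{Bin}(k,1/2)$. The binary logarithm of the number of possible lists of residues is at most
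\[
\sum_{T\subseteq[k]}\max\Bigl\{0,\frac k2-|T|\Bigr\}
=\frac D2\,\E\Bigl|\bm t-\frac k2\Bigr|
\le\frac D2\sqrt{\operatorname{Var}\bm t}=\frac{D\sqrt k}4.\qedhere
\]
\end{proof}

\paragraph{Putting things together.}
We now check that $W$ is rich.

\begin{proof}[Proof of Lemma~\ref{lem:hadamard}]
Each $\Sigma_j$ preserves $\Z^D$. By Lemma~\ref{lem:residues}, the vectors $Yx$ with $x\in\Z^D$ fall into at most $2^{KD\sqrt k/4}\le2^{Kd\sqrt k}$ classes modulo $\Z^{KD}$. Let $L=\lceil e^32^{K\sqrt k}\rceil$. By the pigeonhole principle there is a set $P\subseteq\{0,\dots,L-1\}^d$ with
\[
|P|\ge L^d\,2^{-Kd\sqrt k}\ge e^{3d}
\]
on which $Yx$ is constant modulo $\Z^{KD}$. Fix $x_0\in P$. The vectors $Y(x-x_0)$, $x\in P$, are distinct integer vectors in $W$ of squared norm at most $KL^2d$. Since also $KD\le4Kd\le KL^2d$, the subspace $W$ is $\Lambda$-rich with $\Lambda=KL^2$. Finally, $K$ depends only on $\delta$ and $k\le\log_2(4d)$. Hence $\Lambda\le\exp(C'\sqrt{\log d})$ and $r\ge d/(C'\log^4d)$ for a suitable $C'=C'(\delta)$.
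\end{proof}

\subsection{Proof of Lemma~\ref{lem:sparse}}\label{sec:sparse}

By the second item of Proposition~\ref{prop:spread}, the lemma for $p=3/2$ implies it for all smaller $p$. So assume $3/2\le p<2$. Let $N=4d$ and $\ell=\lceil N/\log N\rceil$. We take $d$ large enough that $\ell\le d$ and Theorem~\ref{thm:GMM} applies.

\paragraph{The subspace.}
Let $A\in\{0,\pm1\}^{2d\times N}$, $\Delta$ and $c_0$ be given by Theorem~\ref{thm:GMM}. Let $Q$ be the unit ball of $\ell_p^N$. The dual exponent $p'=p/(p-1)$ is at most $3$, so
\[
\E\sup_{x\in Q}\iprod{\bm g,x}=\E\norm{\bm g}_{p'}\le\bigl(N\E|\bm g_1|^{p'}\bigr)^{1/p'}\le2N^{1-1/p}.
\]
By Theorem~\ref{thm:Mstar} there is a matrix $B\in\{\pm1\}^{\ell\times N}$ with
\begin{equation}\label{eq:dense}
\norm x_2\le2C_1\ell^{-1/2}N^{1-1/p}\norm x_p\qquad\text{for all }x\in\ker B.
\end{equation}
The rows of $A$ and $B$ span a space of dimension at most $3d$. Select a basis of this space from among these rows, and extend it by standard basis vectors to $3d$ linearly independent vectors. Let $F\in\Z^{3d\times N}$ have these vectors as rows, and let $W=\ker F$. Then $\dim W=d$ and $W\subseteq\ker A\cap\ker B$.

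\paragraph{Integer points.}
Let $L=\lceil e^{11}\Delta^3\rceil$. On the box $\{0,\dots,L-1\}^N$, a linear form with $j\ge1$ coefficients equal to $\pm1$ and the others zero takes at most $jL$ values. At most $\ell$ rows of $F$ have more than $\Delta$ nonzero entries, and $N^\ell\le e^{2N}=e^{8d}$. So $Fx$ takes at most $(\Delta L)^{3d}e^{8d}$ values on the box, and some value is taken at least
\[
L^{4d}(\Delta L)^{-3d}e^{-8d}\ge e^{3d}
\]
times. Subtracting one point of this fiber from all of its points gives at least $e^{3d}$ integer vectors in $W$ of squared norm at most $L^2N$. Thus $W$ is $\Lambda$-rich with $\Lambda=4L^2$, which depends only on $p$.

\paragraph{Putting things together.}
It remains to bound the spreadness of $W$.

\begin{proof}
Let $r=\lfloor c_0N\rfloor$, which is at least $c_0d$ for large $d$. Since $W\subseteq\ker A$, we have $\rho_p(W,r)\ge c_0$. For $x\in W$ and $|S|\le r$, H\"older's inequality then gives
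\[
\norm x_p\le c_0^{-1}\norm{x_{\bar S}}_p\le c_0^{-1}N^{1/p-1/2}\norm{x_{\bar S}}_2.
\]
Combining this with \eqref{eq:dense},
\[
\norm x_2\le\frac{2C_1}{c_0}\sqrt{\frac N\ell}\,\norm{x_{\bar S}}_2\le\frac{2C_1}{c_0}\sqrt{\log(4d)}\,\norm{x_{\bar S}}_2.
\]
The lemma follows with a sufficiently small $c'=c'(p)$.
\end{proof}

\paragraph{Some remarks.}
By Lemma~\ref{lem:reduction}, an $O(1)$-rich and $\Omega(d)$-spread subspace would remove the factor $\Phi$ from Theorem~\ref{thm:main}. We do not know whether one exists. The kernels of the sparse random matrices behind Theorem~\ref{thm:GMM} are not well-spread in $\ell_2$ \cite[Theorem 1]{GMM22}.

\section{Upper bounds for arbitrary designs}\label{sec:upper}

Let $V$ be the column span of $X$, so that $\dim V\le d$. Let $\varphi$ and $\psi$ clip a real number to $[-1,1]$ and $[-2,2]$ respectively, and apply them to vectors entrywise. For $M>0$ define the symmetric set
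\[
\cT_M=\bigl\{\varphi(v):v\in V,\ \norm{\varphi(v)}_2^2\le M\bigr\}.
\]
Theorem~\ref{thm:upper} rests on the following lemma, proved in Section~\ref{sec:width}.

\begin{lemma}\label{lem:width}
There is an absolute constant $C_2$ such that $\E\sup_{w\in\cT_M}\iprod{\eps,w}\le C_2\sqrt{dM}$ for all $M\ge2d$.
\end{lemma}

\subsection{The estimator}

Put $C_3=2C_2+8$ and $M=25C_3^2d/\alpha^2$. Given $y$, define the continuous function
\[
f_y(\beta)=\sup_{w\in\cT_M}\iprod{\psi(y-X\beta),w}.
\]
Let $\hat\beta(y)$ be the first $\beta$ in a fixed enumeration of $\mathbb Q^d$ with $f_y(\beta)\le2C_3\sqrt{dM}$, or $0$ if there is none.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\bm b_i$ be the indicator of $|\bm\eta_i|\le1$, and set
\[
\bm G_1=\sup_{w\in\cT_M}\iprod{\psi(\bm\eta),w},\qquad
\bm G_2=\sup_{w\in\cT_M}\sum_i(\E\bm b_i-\bm b_i)w_i^2.
\]
By symmetry, $\psi(\bm\eta)$ is distributed as $(\eps_i|\psi(\bm\eta_i)|)_i$. Conditioning on $\bm\eta$ and using contraction (Theorem~\ref{thm:contraction}) and Lemma~\ref{lem:width}, we get $\E\bm G_1\le2C_2\sqrt{dM}$. If $\bm b'$ is an independent copy of $\bm b$, then Jensen's inequality and symmetry give
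\[
\E\bm G_2\le\E\sup_{w\in\cT_M}\sum_i\eps_i|\bm b_i'-\bm b_i|\,w_i^2\le2C_2\sqrt{dM}.
\]
The last step is contraction again, since $t\mapsto\min\{t^2,1\}$ is $2$-Lipschitz.

The variables $\bm G_1$ and $\bm G_2$ are convex $\sqrt M$-Lipschitz functions of $\psi(\bm\eta)\in[-2,2]^n$ and $\bm b\in[0,1]^n$ respectively. By Theorem~\ref{thm:convex}, each exceeds its mean by more than $8\sqrt{dM}$ with probability at most $e^{-2d}$. Hence, with probability at least $1-2e^{-2d}\ge1-e^{-d}$,
\begin{equation}\label{eq:event}
\max\{\bm G_1,\bm G_2\}\le C_3\sqrt{dM}.
\end{equation}

Fix an outcome satisfying \eqref{eq:event}. Then $f_y(\beta^*)=G_1\le C_3\sqrt{dM}$. By continuity the search defining $\hat\beta$ succeeds, and $f_y(\hat\beta)\le2C_3\sqrt{dM}$. Let $v=X(\hat\beta-\beta^*)$ and suppose for contradiction that $\norm{\varphi(v)}_2^2>M$. Choose $t\in(0,1)$ such that $w=\varphi(tv)$ has $\norm w_2^2=M$. Both $w$ and $-w$ lie in $\cT_M$, so
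\[
\iprod{\psi(\eta)-\psi(\eta-v),w}\le f_y(\beta^*)+f_y(\hat\beta)\le3C_3\sqrt{dM}.
\]
Each term of this inner product is nonnegative, because $\psi$ is nondecreasing and $w_i$ has the sign of $v_i$. If $|\eta_i|\le1$, then $\psi$ is the identity on $[\eta_i-1,\eta_i+1]$, and so $|\psi(\eta_i)-\psi(\eta_i-v_i)|\ge\min\{|v_i|,1\}\ge|w_i|$. Therefore
\[
\iprod{\psi(\eta)-\psi(\eta-v),w}\ge\sum_ib_iw_i^2\ge\alpha M-G_2\ge\alpha M-C_3\sqrt{dM}.
\]
The two bounds give $M\le16C_3^2d/\alpha^2$, contrary to the choice of $M$. Hence $\norm{\varphi(v)}_2^2\le M$, which is the theorem with $C=25C_3^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:upper}]
Let $v=X(\hat\beta-\beta^*)$ and $S=\{i:|v_i|>1\}$. On the event of Theorem~\ref{thm:upper}, both $|S|$ and $\norm{v_{\bar S}}_2^2$ are at most $Cd/\alpha^2$. By the definition of $\rho$ and H\"older's inequality,
\[
\rho\, n^{-1/p}\norm v_p\le n^{-1/p}\norm{v_{\bar S}}_p\le n^{-1/2}\norm{v_{\bar S}}_2\le\sqrt{\frac{Cd}{\alpha^2n}}.\qedhere
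\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:width}}\label{sec:width}

\paragraph{Leverage scores.}
For $J\subseteq[n]$ and $i\in[n]$ let
\[
\tau_i(J)=\sup\{v_i^2:v\in V,\ \norm{v_J}_2\le1\}\in[0,\infty].
\]
For $i\in J$ these numbers are the diagonal entries of the orthogonal projector onto $V_J=\{v_J:v\in V\}$. Hence
\begin{equation}\label{eq:lev1}
\sum_{i\in J}\tau_i(J)\le d.
\end{equation}
If $0\le t<\min\{1,\tau_i(J)\}$, then some $v\in V$ has $\norm{v_J}_2\le1$ and $v_i^2=t$, and thus $\norm{v_{J\cup\{i\}}}_2^2\le2$. This shows that
\begin{equation}\label{eq:lev2}
\min\{1,\tau_i(J)\}\le2\tau_i(J\cup\{i\}).
\end{equation}
Call $J$ \emph{good} if $\sum_{i=1}^n\min\{1,\tau_i(J)\}\le9M$, and define
\[
E_J=\{v\in V:\norm{\varphi(v)}_2^2\le M,\ \norm{v_J}_2^2\le4d\}.
\]
Let $\bm J$ contain each index independently with probability $q=d/M\le1/2$.

\begin{lemma}\label{lem:cover}
If $v\in V$ and $\norm{\varphi(v)}_2^2\le M$, then $\Pr(\bm J\text{ is good and }v\in E_{\bm J})\ge\frac12e^{-2d}$.
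\end{lemma}

\begin{proof}
Let $I=\{i:|v_i|\le1\}$. Then $|\bar I|\le M$, so $\Pr(\bm J\subseteq I)\ge(1-q)^M\ge e^{-2d}$. Condition on $\bm J\subseteq I$. Now $\bm J$ contains each element of $I$ independently with probability $q$, and $\E\norm{v_{\bm J}}_2^2\le qM=d$. For $i\in I$, the set $\bm J\cup\{i\}$ is distributed as $\bm J$ conditioned on containing $i$. By \eqref{eq:lev2} and \eqref{eq:lev1},
\[
\E\sum_{i\in I}\min\{1,\tau_i(\bm J)\}\le2\sum_{i\in I}\E\tau_i(\bm J\cup\{i\})=\frac2q\,\E\sum_{i\in\bm J}\tau_i(\bm J)\le2M.
\]
By Markov's inequality, with conditional probability at least $1/2$ we have both $\norm{v_{\bm J}}_2^2\le4d$ and $\sum_{i\in I}\min\{1,\tau_i(\bm J)\}\le8M$. The indices outside $I$ add at most $M$ to this sum.
\end{proof}

\begin{lemma}\label{lem:piece}
There is an absolute constant $C_4$ such that $\E\sup_{v\in E_J}\iprod{\eps,\varphi(v)}\le C_4\sqrt{dM}$ for every good set $J$.
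\end{lemma}

\begin{proof}
Let $S=\{i:\tau_i(J)>1\}$. Then $|S|\le9M$ and $\sum_{i\notin S}\tau_i(J)\le9M$. We treat $S$ and $\bar S$ separately.

We have $\varphi(t)=\int_{-1}^1\bigl(\mathbf 1\{t>u\}-\tfrac12\bigr)\,du$. Since $\sum_{i\in S}\eps_i$ has mean zero, Theorem~\ref{thm:VC} gives
\[
\E\sup_{v\in V}\sum_{i\in S}\eps_i\varphi(v_i)\le2\,\E\sup_{v\in V,\,u\in\R}\ \sum_{i\in S}\eps_i\mathbf 1\{v_i>u\}=O(\sqrt{dM}).
\]

For $i\notin S$ the score $\tau_i(J)$ is finite, so $v_J=0$ implies $v_i=0$ for $v\in V$. Hence there is $a_i\in V_J$ with $v_i=\iprod{a_i,v_J}$ for all $v\in V$, and $\norm{a_i}_2^2=\tau_i(J)$. By Theorem~\ref{thm:contraction},
\[
\E\sup_{v\in E_J}\sum_{i\notin S}\eps_i\varphi(v_i)
\le\E\sup_{v\in E_J}\Bigl\langle\sum_{i\notin S}\eps_ia_i,\,v_J\Bigr\rangle
\le2\sqrt d\,\Bigl(\sum_{i\notin S}\tau_i(J)\Bigr)^{1/2}\le6\sqrt{dM}.\qedhere
\]
\end{proof}

\paragraph{Putting things together.}
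We pass from the sets $E_J$ to $\cT_M$ by averaging over $\bm J$.

\begin{proof}[Proof of Lemma~\ref{lem:width}]
Write $Z(\varepsilon)=\sup_{w\in\cT_M}\iprod{\varepsilon,w}$ and $Z_J(\varepsilon)=\sup_{v\in E_J}\iprod{\varepsilon,\varphi(v)}$. For $t\ge0$ let $z=C_4\sqrt{dM}+t\sqrt M$. Each $Z_J$ is convex and $\sqrt M$-Lipschitz. By Lemma~\ref{lem:piece} and Theorem~\ref{thm:convex}, every good $J$ satisfies $\Pr(Z_J(\eps)>z)\le e^{-t^2/8}$.

Suppose that $Z(\varepsilon)>z$ for a fixed sign vector $\varepsilon$. Then some $v\in V$ has $\norm{\varphi(v)}_2^2\le M$ and $\iprod{\varepsilon,\varphi(v)}>z$. By Lemma~\ref{lem:cover}, with probability at least $\frac12e^{-2d}$ the set $\bm J$ is good and $Z_{\bm J}(\varepsilon)>z$. Taking $\bm J$ and $\eps$ independent, we conclude that
\[
\tfrac12e^{-2d}\,\Pr(Z(\eps)>z)\le\Pr\bigl(\bm J\text{ is good and }Z_{\bm J}(\eps)>z\bigr)\le e^{-t^2/8}.
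\]
With $t=4\sqrt d+x$ this gives $\Pr\bigl(Z(\eps)>(C_4+4)\sqrt{dM}+x\sqrt M\bigr)\le2e^{-x^2/8}$ for all $x\ge0$. Integrating over $x$ proves the lemma.
\end{proof}

\appendix
\section{Concentration bounds}\label{app:conc}

\begin{theorem}[{Contraction, \cite[Theorem 11.6]{BLM13}}]\label{thm:contraction}
Let $Q\subseteq\R^n$ be bounded, and let $\phi_1,\dots,\phi_n:\R\to\R$ be $\lambda$-Lipschitz with $\phi_i(0)=0$. Then
\[
\E\sup_{x\in Q}\sum_i\eps_i\phi_i(x_i)\le\lambda\,\E\sup_{x\in Q}\sum_i\eps_ix_i.
\]
\end{theorem}

\begin{theorem}[{Convex concentration, \cite[Theorem 6.10]{BLM13}}]\label{thm:convex}
Let $\bm x$ have independent entries with values in an interval of length $a$, and let $f:\R^n\to\R$ be convex and $\lambda$-Lipschitz for the Euclidean norm. Then for all $t\ge0$,
\[
\Pr\bigl(f(\bm x)>\E f(\bm x)+t\bigr)\le\exp\Bigl(-\frac{t^2}{2a^2\lambda^2}\Bigr).
\]
\end{theorem}

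\begin{theorem}[{VC bound, \cite[Proposition 4.20 and Example 5.24]{Wai19}}]\label{thm:VC}
Let $V\subseteq\R^n$ be a subspace of dimension at most $d$, and let $S\subseteq[n]$. The sets $\{i\in S:v_i>u\}$, for $v\in V$ and $u\in\R$, form a class of VC dimension at most $d+1$. Consequently, for an absolute constant $C$,
\[
\E\sup_{v\in V,\,u\in\R}\Bigl|\sum_{i\in S}\eps_i\mathbf 1\{v_i>u\}\Bigr|\le C\sqrt{(d+1)|S|}.
\]
\end{theorem}

\end{document}
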